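# Wireless Compressive Sensing under Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $n$ sensors that send a compressible data vector to a fusion center over a Rayleigh-fading multiple-access channel. Yang et al. showed that mildly unequal receive powers hardly affect the delay, that is, the number of time slots needed for recovery, because the restricted eigenvalues stay close to one. Under distance-dependent path loss these eigenvalues degenerate, and we ask what the delay then is. For a Fourier-sparse field on a $d$-dimensional grid, with sparsity $k$ and path-loss exponent $\alpha$, we determine its order. It is $k\log(en/k)$ for $\alpha<d$, $k\log^2(en/k)$ for $\alpha=d$, and $k(n/k)^{1-d/\alpha}$ for $\alpha>d$. Basis pursuit attains these delays, and no stable decoder does better. The polynomial loss disappears when the powers are placed at random: then $O(k\log k\log(en/k))$ slots suffice for every collection of powers, however unequal. For randomly placed path-loss powers with $\alpha>d$, we obtain the delay bound $k\log(en/k)(\log k)^{1-d/\alpha}$ and show that this order is exact for the Walsh–Hadamard basis.

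## I. Introduction

In a wireless sensor network, signals sent in the same time slot add up in the air. When the channels fade independently, each slot gives the fusion center (FC) one random linear measurement of the sensor data. If the data are nearly $k$-sparse in a known basis, compressive sensing suggests that about $k\log(en/k)$ slots should suffice for $n$ sensors. This count assumes that the FC hears all sensors equally well. In practice, receive power falls as a power of distance, and a few nearby sensors may be louder than the rest of the network together. This paper determines what that near-far effect costs.

In [1], Yang *et al.* introduced the transmission scheme considered here. They bounded its delay through the restricted isometry property (RIP), in terms of a restricted condition number. For independent truncated Gaussian powers and $k\ll\sqrt n$, they showed that this condition number tends to one. In [2], Wimalajeewa and Varshney gave sufficient conditions for recovering a fixed signal over nonidentical fading channels.

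Unequal powers make the sensing matrix a correlated random design. In [3], Raskutti *et al.* bounded the sample size for Gaussian designs of this kind in terms of the inverse of a restricted eigenvalue. In [4], Kueng and Gross gave bounds that grow with a condition number. In [5], Koehler *et al.* treated the dominant directions of a covariance matrix separately from the others, a device that we also use. The closest converse result is due to Kelner *et al.* [6], who developed lower bounds against basis pursuit for ill-conditioned Gaussian designs. In particular, they proved that $\Omega(\sqrt n)$ samples are necessary for a random-walk covariance. For direct sampling of the sensors, without mixing, Burstein *et al.* [7] proved that $O(k\log k\log(en/k))$ random samples give the RIP. This matches the Walsh–Hadamard lower bound of Błasiok *et al.* [8].

To our knowledge, the order of the delay under path loss has not been determined before. We make three contributions.

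1. For arbitrary powers, we bound the delay from above and below by an *effective number of sensors*. The largest restricted eigenvalue plays no role.
2. For path loss on a grid, we prove matching bounds for every exponent $\alpha>0$. There is a transition at $\alpha=d$, which for a planar network is the free-space exponent.
3. For randomly placed powers, we show that inhomogeneity never costs more than a factor $\log k$. For the Walsh–Hadamard basis, we find the exact fractional power of $\log k$ that path loss costs.

Section II describes the system, and Section III introduces the power models. Section IV states the results, and Section V concludes. The proofs are collected in Section VI.

We write $\langle v,w\rangle=\sum_j\bar v_jw_j$. The vector $v_{\mathcal S}$ agrees with $v$ on $\mathcal S$ and vanishes elsewhere, and $\sigma_k(x)$ is the $\ell_1$ distance from $x$ to the $k$-sparse vectors. The vector $g\in\mathbb C^n$ has independent circular Gaussian entries with $\mathbb E|g_j|^2=1$. Throughout, $k$ is an integer with $8\le k\le n$, and
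$$\Lambda=\log(en/k).$$
Positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They may depend on the transmit probability $p$ and, under path loss, on $\alpha$, $d$ and the constants in the power law. They depend on nothing else.

## II. System Model

We use the scheme of [1]. The sensor data are $\Psi x$, where $x\in\mathbb C^n$ and $\Psi$ is unitary. We assume that $\Psi$ is *flat*, meaning that $|\Psi_{ja}|=n^{-1/2}$ for all $j,a$. The discrete Fourier transform (DFT) and the Walsh–Hadamard matrix are examples.

In each of $m$ slots, each sensor transmits independently with a fixed probability $p\in(0,1]$. When sensor $j$ transmits, its mean receive power is $\gamma_j>0$. The FC knows $A$ and observes
$$y=Ax+e,\qquad A=Z\Sigma,\qquad \Sigma=\operatorname{diag}(\sqrt{\gamma_1},\dots,\sqrt{\gamma_n})\,\Psi .$$
Here $Z_{ij}=\delta_{ij}G_{ij}$, where the $\delta_{ij}$ are Bernoulli$(p)$, the $G_{ij}$ are standard circular Gaussians, and all are independent. The random signs of [1] are absorbed into the $G_{ij}$.

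Given $\|e\|_2\le\eta$, *basis pursuit* returns a minimizer $\hat x$ of $\|z\|_1$ subject to $\|Az-y\|_2\le\eta$. We define the delay without noise, so that our lower bounds hold at every signal-to-noise ratio.

**Definition 1.** Fix the powers. The delay $D_{\rm BP}(k)$ is the least $m$ such that, with probability at least $1/2$, noiseless basis pursuit recovers every $k$-sparse vector as its unique minimizer. The delay $D(k)$ is the least $m$ such that, with probability at least $1/2$, there exists a *stable decoder*, that is, a map $\Delta$ with
$$\|\Delta(Ax)-x\|_2\le\sigma_k(x)/\sqrt k\qquad\text{for all }x\in\mathbb C^n. \tag{1}$$
The map may depend on $A$ and need not be efficiently computable.

## III. Models and Measures of Inhomogeneity

### A. Placement of the Powers

Let $\gamma_{(1)}\ge\dots\ge\gamma_{(n)}$ be the sorted powers. We consider two ways of placing them.

In the *grid model*, $n=L^d$, the sensors occupy the integer points $j$ of $(-L/2,L/2]^d$, and the FC is at the origin. With $|j|$ denoting the maximum norm,
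$$\gamma_j\asymp(1+|j|)^{-\alpha},\qquad \Psi_{ja}=n^{-1/2}e^{2\pi i\,j\cdot a/L}\quad(a\in\mathbb Z_L^d). \tag{2}$$
The implicit constants allow bounded variation in harvested energy. The sorted powers satisfy $\gamma_{(r)}\asymp r^{-\alpha/d}$.

In the *random placement model*, the sorted powers are arbitrary and are assigned to the sensors by a uniformly random permutation. The delays are then functions of this permutation. By conditioning on the order statistics, this model covers independent powers with any common distribution on $(0,\infty)$, including the distribution used in [1].

### B. Effective Number of Sensors

For real $s\ge1$, define
$$\mathcal C_s=\{h:\|h\|_1\le\sqrt s\,\|h\|_2\},\qquad \rho(s)=\min\{\|\Sigma h\|_2^2:h\in\mathcal C_s,\ \|h\|_2=1\}.$$
Thus $\rho(s)$ is the smallest restricted eigenvalue of [1], without normalization and extended to compressible vectors. For $r\ge0$ and $u>0$, put
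$$\tau(r)=\sum_{i>r}\gamma_{(i)},\qquad N(u)=\sum_{j=1}^n\min\{1,u\gamma_j\}=\min_{r\ge0}\{r+u\tau(r)\}, \tag{3}$$
and set $N(\infty)=n$. The *effective number of sensors* $N(u)$ counts sensors with power above $1/u$ fully and weaker ones fractionally. It is nondecreasing, and $N(\lambda u)\le\lambda N(u)$ for $\lambda\ge1$.

## IV. Main Results

We first state bounds for arbitrary powers, and then turn to the two placement models.

### A. Delay for Arbitrary Powers

**Theorem 1.** *For every flat basis and all positive powers,*
$$D(k)\ge c\,N\!\left(\frac{k}{n\rho(k/4)}\right),\qquad \max\{D(k),D_{\rm BP}(k)\}\le C\,N\!\left(\frac{k\Lambda}{n\rho(16k)}\right). \tag{4}$$
*If $m$ is at least the upper bound in (4), then with probability at least $1-2e^{-cm}$, basis pursuit satisfies*
$$\|\hat x-x\|_2\le\frac{\sigma_k(x)}{\sqrt k}+\frac{6\eta}{\sqrt{pm\rho(16k)}} \tag{5}$$
*for all $x$ and all $\|e\|_2\le\eta$.*

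*Proof:* See Section VI-A.

*Remark 1 (Relation to condition-number bounds).* Taking $r=0$ in (3) gives the upper bound $Ck\Lambda\,\tau(0)/(n\rho(16k))$, which is of the type proved in [3]. Taking $r>0$ charges one slot for each of the $r$ strongest sensors and removes their power from the numerator. This is the covariance splitting of [5].

Apart from the arguments of $\rho$, the two bounds in (4) differ by the factor $\Lambda$ inside $N$. The next two theorems show that each bound can be attained.

### B. Path Loss on a Grid

**Theorem 2.** *In the grid model, there is $k_0=k_0(\alpha,d)$ such that, for $k_0\le k\le n$,*
$$D(k)\asymp D_{\rm BP}(k)\asymp
\begin{cases}
k\log(en/k), & 0<\alpha<d,\\
k\log^2(en/k), & \alpha=d,\\
k\,(n/k)^{1-d/\alpha}, & \alpha>d.
\end{cases}$$

*Proof:* See Section VI-B.

*Example 1.* A planar network needs order $k\log^2(en/k)$ slots in free space ($\alpha=2$), and order $\sqrt{kn}$ slots when $\alpha=4$. In the latter case, the bound with $r=0$ in Remark 1 has order $kn\Lambda$.

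*Remark 2 (Comparison with earlier work).* For $\alpha>d$, one sensor carries a constant fraction of the total power. The restricted condition number is then at least $ck$, so the RIP theorem of [1] does not apply for large $k$. The case $d=1$, $\alpha=2$ is a periodic analogue of the random-walk design in [6]. In this case Theorem 2 gives the exact order $\sqrt{kn}$, with a converse for every stable decoder. At $\alpha=d$, bounds of the type in [3] already give $O(k\log^2n)$. The main point there is that the second logarithm is necessary.

*Remark 3 (Surplus power is harmful).* The proof shows that $\rho(16k)\asymp\min_j\gamma_j$. Suppose that all sensors reduce their receive powers to this minimum. The noise term in (5) keeps its order, while the delay falls to $O(k\Lambda)$. Thus, for $\alpha\ge d$, spending all available energy increases the order of the delay without improving the order of this noise guarantee. No processing at the FC can repair the loss, since the obstruction lies in the kernel of $A$.

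### C. Effect of Random Placement

Put $M=k\Lambda\log k$. For the sharp lower bounds we assume that $n$ is sufficiently large and
$$\min\{k,n/k\}\ge(\log n)^{13}. \tag{6}$$

**Theorem 3.** *There are absolute constants $0<c_1<C_1$ such that the following statements hold in the random placement model. Probabilities refer to the placement.*

*(a) For every flat basis, with probability at least $1-C/n$, we have $n\rho(16k)\ge\tau(C_1M)/2$ and*
$$\max\{D(k),D_{\rm BP}(k)\}\le C\,N\!\left(\frac{k\Lambda}{\tau(C_1M)}\right)\le C'k\Lambda\log k.$$

*(b) For every flat basis, under (6), with probability at least $1-C/n$,*
$$D(k)\ge c\,N\!\left(\frac{k\Lambda}{n\rho(k/4)}\right).$$

*(c) For the Walsh–Hadamard basis and any $\epsilon\in(0,1)$, under (6), with probability at least $1-\epsilon-o(1)$,*
$$\min\{D(k),D_{\rm BP}(k)\}\ge c\,\epsilon\,N\!\left(\frac{k\Lambda}{\tau(c_1M)}\right).$$

*Proof:* See Section VI-C.

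**Corollary 1.** *Assume (6), and place powers $\gamma_{(r)}\asymp r^{-\alpha/d}$ at random. For every flat basis, with probability at least $1-C/n$, both delays are at most*
$$C\,k\log(en/k)\,(\log k)^{\max\{0,\,1-d/\alpha\}}.$$
*For the Walsh–Hadamard basis, both have exactly this order with probability at least $0.99$.*

*Proof:* Put $\nu=\alpha/d$. If $\nu>1$, then $\tau(r)\asymp r^{1-\nu}$ for $1\le r\le n/2$, and $N(u)\asymp u^{1/\nu}$ for $1\le u\le n^\nu$. For fixed $\epsilon$, parts (a) and (c) therefore both give the order $(k\Lambda M^{\nu-1})^{1/\nu}=k\Lambda(\log k)^{1-1/\nu}$.

If $\nu\le1$, then (6) implies $\tau(C_1M)\asymp\tau(k)$. Taking $r=k$ in (3) gives the upper bound $Ck\Lambda$. The matching lower bound is (12) below. ∎

*Remark 4 (No moment assumption).* Part (a) extends the insensitivity observed in [1] to all power distributions and all sparsities, at the cost of a factor $\log k$. By Corollary 1, no smaller power of $\log k$ would suffice for all flat bases. For a fixed distribution with finite mean, $\tau(0)/\tau(n/2)$ is bounded with probability tending to one. The delay is then $O(k\Lambda)$ whenever $C_1M\le n/2$.

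## V. Conclusion

Path loss changes the order of the delay once its exponent reaches the dimension of the network. Beyond that point, the loss is polynomial in $n/k$ on a grid, but at most logarithmic in $k$ when the same powers are placed at random. Sensitivity to inhomogeneity therefore depends on where the strong sensors are, and not only on how unequal the powers are.

Our results concern uniform recovery at fixed $p$. For the DFT under random placement, Theorems 1 and 3 give upper and lower bounds of the same form in terms of $\rho$. We have not determined the exact order of $\rho$ in that case.

## VI. Proofs of Main Results

### A. Proof of Theorem 1

Step 1 reduces the delay to a Gaussian width. Steps 2 and 3 bound this width from above and below. Define
$$\mathcal K_t=\{\Sigma z:\|z\|_1\le t,\ \|\Sigma z\|_2\le1\},\qquad \|v\|_*=\max_{w\in\mathcal K_t}\operatorname{Re}\langle v,w\rangle,\qquad \omega(t)=\mathbb E\|g\|_*,$$
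and put $t_s=\sqrt{s/\rho(s)}$. We begin with three observations.

First, $\omega$ is nondecreasing and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$.

Second,
$$\|z\|_1\le\lambda t_s\ \text{ and }\ \|\Sigma z\|_2\le\lambda\quad\Longrightarrow\quad\|z\|_2\le\lambda\rho(s)^{-1/2}. \tag{7}$$
Indeed, otherwise $z\in\mathcal C_s$, which forces $\|\Sigma z\|_2>\lambda$.

Third, let $\varrho$ be the Euclidean radius of $\mathcal K_t$. This set is invariant under multiplication by phases, so $\omega(t)\ge\varrho\,\mathbb E|g_1|=\varrho\sqrt\pi/2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|g\|_*\le\varrho^2/2$. Since $\mathcal K_{t_s}$ contains a unit vector, we obtain
$$\mathbb E\|g\|_*^2\le2\omega(t)^2,\qquad \omega(t_s)\ge\sqrt\pi/2. \tag{8}$$

**Step 1: Reduction to the width.** Part (i) of the next lemma is the usual escape argument. Part (ii) adapts Milman's proof of Dvoretzky's theorem; see [9] for background on both. The idea of imitating a weakly received signal by a vector of smaller $\ell_1$ norm also underlies [6].

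**Lemma 1.** *(i) If $m\ge C\omega(t_s)^2$, then with probability at least $1-2e^{-cm}$,*
$$\|Ah\|_2\ge\tfrac13\sqrt{pm\rho(s)}\,\|h\|_2\qquad\text{for all }h\in\mathcal C_s.$$

*(ii) Fix $x$ with $\|\Sigma x\|_2\le1$. If $1\le m\le c\,\omega(t)^2$, then with probability at least $1-e^{-m}$ there is $z$ with*
$$Az=Ax,\qquad\|z\|_1\le t/3,\qquad\|\Sigma z\|_2\le1/3.$$

*Proof:* (i) We use the matrix deviation inequality [10]. Let a real matrix $B$ have $m$ independent isotropic rows of sub-Gaussian norm at most $K$, and let $\mathcal V$ be a set of unit vectors with Gaussian width $W$. Then, with probability at least $1-2e^{-r^2}$,
$$\sup_{w\in\mathcal V}\big|\|Bw\|_2-\sqrt m\big|\le CK^2(W+r).$$

Apply this to the map $w\mapsto\sqrt{2/p}\operatorname{Re}(Zw)$ on $\mathbb C^n=\mathbb R^{2n}$. Its rows are isotropic, and conditioning on the $\delta_{ij}$ shows that $K\le C/\sqrt p$. The unit vectors of the form $\Sigma h$ with $h\in\mathcal C_s$ lie in $\mathcal K_{t_s}$, so their width is at most $\sqrt2\,\omega(t_s)$. With $r=c\sqrt m$, we obtain $\|Z\Sigma h\|_2\ge\sqrt{pm/8}\,\|\Sigma h\|_2$ on $\mathcal C_s$. This proves (i).

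(ii) Write $\omega=\omega(t)$ and fix a unit vector $v\in\mathbb C^m$. The vector $Z^*v$ has the law of $(s_jg_j)_j$, where the variables $s_j=(\sum_i\delta_{ij}|v_i|^2)^{1/2}\in[0,1]$ are i.i.d. and independent of $g$. Moreover, $\mathbb Es_j\ge\mathbb Es_j^2=p$.

The function $F(s)=\mathbb E_g\|(s_jg_j)_j\|_*$ is convex and 1-Lipschitz, and it equals $\omega$ at every vertex of $[-1,1]^n$. Convexity and Jensen's inequality give $p\omega\le\mathbb E\|Z^*v\|_*\le\omega$. Apply Gaussian concentration conditionally on $s$, and then Talagrand's concentration inequality for convex Lipschitz functions of independent bounded variables [9] to $F$. This yields
$$\mathbb P\big(\big|\|Z^*v\|_*-\mathbb E\|Z^*v\|_*\big|>r\big)\le Ce^{-cr^2}.$$

Take a $(p/12)$-net of the unit sphere with at most $(25/p)^{2m}$ points. Outside an event of probability $C(25/p)^{2m}e^{-c\omega^2}$, the values of $\|Z^*v\|_*$ on the net lie in $[p\omega/2,3\omega/2]$. The maximum over the sphere is then at most $2\omega$, and the minimum is at least $p\omega/2-2\omega p/12=p\omega/3$. Since $\|Z^*v\|_*$ is the support function of the compact convex set $Z\mathcal K_t$, this set contains the ball of radius $p\omega/3$.

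Conditionally on the $\delta_{ij}$, the entries of $Ax$ are independent circular Gaussians with variances at most one. If $\sqrt m\le p\omega/18$, then $\|Ax\|_2\le p\omega/9$ outside an event of probability $e^{-c\omega^2}$. Hence $Ax\in\frac13Z\mathcal K_t$. The total failure probability is at most $e^{-m}$ when $m/\omega^2$ is small enough. ∎

We now pass to the delays, using the standard relation between stable decoding and kernels [11].

**Lemma 2.** *For every nonzero $x$ with at most $k/4$ nonzero entries,*
$$\max\{D(k),D_{\rm BP}(k)\}\le C\omega(t_{16k})^2, \tag{9}$$
$$D(k)\ge c\,\omega(t_{k/4})^2, \tag{10}$$
$$\min\{D(k),D_{\rm BP}(k)\}\ge c\,\omega\big(\|x\|_1/\|\Sigma x\|_2\big)^2, \tag{11}$$
$$\min\{D(k),D_{\rm BP}(k)\}\ge ck\Lambda. \tag{12}$$
*Also, (5) holds on the event of Lemma 1(i) with $s=16k$.*

*Proof:* For an arbitrary signal $x$, the error $h=\hat x-x$ of basis pursuit satisfies
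$$\|h\|_1\le2\sqrt k\,\|h\|_2+2\sigma_k(x),\qquad\|Ah\|_2\le2\eta.$$
If $h\notin\mathcal C_{16k}$, the first inequality gives $\|h\|_2\le\sigma_k(x)/\sqrt k$. If $h\in\mathcal C_{16k}$, we combine the second with Lemma 1(i). This proves (5), and (9) follows using (8).

A stable decoder has $\Delta(0)=0$. Hence (1) gives $\|h\|_2\le\sigma_k(h)/\sqrt k<\|h\|_1/\sqrt k$ for every nonzero $h\in\ker A$. Thus stable decoding requires
$$\ker A\cap\mathcal C_k=\{0\}. \tag{13}$$

Put $s=k/4$. Choose $x\in\mathcal C_s$ with $\|\Sigma x\|_2=1$ and $\|x\|_2=\rho(s)^{-1/2}$. If $m\le c\,\omega(t_s)^2$, take $z$ from Lemma 1(ii) with $t=t_s$. By (7), the kernel vector $h=x-z$ satisfies
$$\|h\|_2\ge\tfrac23\rho(s)^{-1/2},\qquad\|h\|_1\le\tfrac43t_s\le\sqrt k\,\|h\|_2.$$
So (13) fails with probability greater than $1/2$, which proves (10).

For (11), normalize $\|\Sigma x\|_2=1$. Lemma 1(ii) with $t=\|x\|_1$ shows that basis pursuit fails on $x$ when $m\le c\,\omega(t)^2$. Also, $x\in\mathcal C_{k/4}$ implies $t\le t_{k/4}$, so the bound on $D(k)$ follows from (10).

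Finally, (13) implies that basis pursuit recovers all vectors with at most $k/4$ nonzero entries, because the error belongs to $\ker A\cap\mathcal C_k$. By [12, Theorem 10.11], a real matrix with $n$ columns for which basis pursuit recovers all $2s$-sparse vectors has at least $s\log(n/(4s))/\log9$ rows. Apply this with $s=\lfloor k/8\rfloor$ to the $2m$ rows of $\operatorname{Re}A$ and $\operatorname{Im}A$. This gives (12) for both delays. ∎

**Step 2: Upper bound on the width.**

**Lemma 3.** *For every set $\mathcal S$ of sensors and all $r_1,r_2,v\ge0$,*
$$\mathbb E\max_{\|z\|_1\le r_1,\ \|z\|_2\le r_2}|\langle g_{\mathcal S},\Sigma z\rangle|\le\Big(\sum_{j\in\mathcal S}\gamma_j\Big)^{1/2}\Big(\frac{r_1v}{\sqrt n}+r_2e^{-v^2/2}\Big).$$

*Proof:* By flatness, every entry of $\xi=\Sigma^*g_{\mathcal S}$ is a circular Gaussian of variance $\varsigma^2=n^{-1}\sum_{j\in\mathcal S}\gamma_j$. We have
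$$|\langle\xi,z\rangle|\le r_1\varsigma v+r_2\Big(\sum_a(|\xi_a|-\varsigma v)_+^2\Big)^{1/2}.$$
Now use Jensen's inequality and $\mathbb E(|g_1|-v)_+^2\le\mathbb E(|g_1|^2-v^2)_+=e^{-v^2}$. ∎

The $r$ strongest sensors contribute at most $\sqrt r$ to $\omega(t_{16k})$, by Cauchy–Schwarz. For the others, use (7) and Lemma 3 with $r_1=t_{16k}$, $r_2=\rho(16k)^{-1/2}$ and $v^2=\Lambda$. With $u=k\Lambda/(n\rho(16k))$, this gives
$$\omega(t_{16k})\le\sqrt r+5\sqrt{u\tau(r)}.$$
Minimizing over $r$ yields $\omega(t_{16k})^2\le26N(u)$. By Lemmas 1 and 2, this proves (5) and the upper bound in (4).

**Step 3: Lower bound on the width.** The next lemma supplies the width lower bounds for all three theorems. We build a test vector from exponentials of a Gaussian field, as in the second-moment arguments of Salem and Zygmund [13] and in Kahane's multiplicative chaos [14]. We then remove its nonlinear part at the strong sensors, where that part would otherwise be amplified.

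Put $\chi_{ja}=\sqrt n\,\Psi_{ja}$ and $K_w(a,b)=\sum_jw_j\bar\chi_{ja}\chi_{jb}$. Write $\operatorname{avg}$ for the average over all $n^2$ pairs $(a,b)$. Since $K_w=n\Psi^*\operatorname{diag}(w)\Psi$,
$$\max|K_w|\le\|w\|_1,\qquad\operatorname{avg}|K_w|^2=\|w\|_2^2. \tag{14}$$

**Lemma 4.** *Given $u,\beta>0$, set*
$$\ell_j=\min\{1,u\gamma_j\},\qquad\mu_j=\min\{u\gamma_j,1/(u\gamma_j)\}\le\ell_j,\qquad\kappa=\beta K_\mu,$$
$$H=\operatorname{avg}\big[(1+|K_\ell|\,|\kappa|^3)\,e^{2|\kappa|}\big].$$
*Then, for every $t>0$,*
$$\omega(t)^2\ge\frac{\beta N(u)^2}{8\left[H(1+nu/t^2)+\beta\|\ell\|_2^2\right]}. \tag{15}$$

*Proof:* Define $Y_a=\sum_j\bar\chi_{ja}\sqrt{\beta\mu_j}\,g_j$, so that $\mathbb EY_a\bar Y_b=\kappa(a,b)$. For $\theta$ on the unit circle, equipped with its uniform probability measure, let
$$E_a(\theta)=\exp\big(2\operatorname{Re}(\bar\theta Y_a)-\beta\|\mu\|_1\big),\qquad f_a=\frac1n\int\theta E_a(\theta)\,d\theta.$$
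The Gaussian moment generating function gives
$$\mathbb E\,E_a(\theta)E_b(\theta')=e^{2\operatorname{Re}(\bar\theta\theta'\kappa(a,b))},\qquad\mathbb E\,\bar g_jE_a(\theta)=\bar\theta\,\bar\chi_{ja}\sqrt{\beta\mu_j}.$$

The first identity implies $\mathbb E\|f\|_1^2\le\operatorname{avg}e^{2|\kappa|}\le H$. Expanding it in a power series and integrating over $\theta,\theta'$, we also find
$$\mathbb Ef_a\bar f_b=\frac1{n^2}\sum_{l\ge0}\frac{\kappa(a,b)\,|\kappa(a,b)|^{2l}}{l!\,(l+1)!}.$$

The second identity shows that $\zeta=f-Y/n$ satisfies $\mathbb E\bar g_j\zeta_a=0$ for all $j,a$. Hence the covariance of $\zeta$ is the above series without its first term, and
$$|\mathbb E\zeta_a\bar\zeta_b|\le n^{-2}|\kappa(a,b)|^3e^{2|\kappa(a,b)|}.$$
For $\hat\zeta=\sqrt n\,\Psi\zeta$, it follows that
$$\mathbb E\sum_j\ell_j|\hat\zeta_j|^2=\sum_{a,b}\overline{K_\ell(a,b)}\,\mathbb E\zeta_a\bar\zeta_b\le H. \tag{16}$$

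Let $\mathcal S=\{j:\ell_j=1\}$, and take the test vector
$$z=f-\Psi^*(\Psi\zeta)_{\mathcal S}.$$
The subtracted vector has $\ell_1$ norm at most $\sqrt n\,\|(\Psi\zeta)_{\mathcal S}\|_2=\|\hat\zeta_{\mathcal S}\|_2$. By (16), $\mathbb E\|z\|_1^2\le4H$.

We have $(\sqrt n\,\Psi Y/n)_j=\sqrt{\beta\mu_j}\,g_j$ and $u\gamma_j\mu_j=\ell_j^2$. Therefore
$$\sqrt{nu}\,(\Sigma z)_j=\sqrt\beta\,\ell_jg_j+\mathbf 1_{\{j\notin\mathcal S\}}\sqrt{\ell_j}\,\hat\zeta_j.$$
Orthogonality and (16) now give
$$\mathbb E\operatorname{Re}\langle g,\Sigma z\rangle=\sqrt{\frac\beta{nu}}\,N(u),\qquad\mathbb E\|\Sigma z\|_2^2\le\frac{\beta\|\ell\|_2^2+H}{nu}.$$

By the definition of $\mathcal K_t$, we have $\operatorname{Re}\langle g,\Sigma z\rangle\le\|g\|_*\max\{\|z\|_1/t,\|\Sigma z\|_2\}$. Cauchy–Schwarz and (8) yield
$$\frac{\beta N(u)^2}{nu}\le2\omega(t)^2\left(\frac{4H}{t^2}+\frac{\beta\|\ell\|_2^2+H}{nu}\right),$$
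which implies (15). ∎

To finish, take $u=t^2/n$ and $\beta=1/N(u)$. By (14), $|\kappa|\le1$ and $\operatorname{avg}|K_\ell||\kappa|\le\beta\|\ell\|_2\|\mu\|_2\le1$. Hence $H\le2e^2$. Since also $\beta\|\ell\|_2^2\le1$, Lemma 4 gives
$$\omega(t)^2\ge cN(t^2/n). \tag{17}$$
Together with (10), this proves the lower bound in (4). ∎

### B. Proof of Theorem 2

We first show that both delays have the order of a single width, and then estimate it in each regime.

**Step 1: A sparse field that is weak near the FC.** Put $t_*=\sqrt{kL^\alpha}$. Since $\rho(16k)\ge\min_j\gamma_j\ge cL^{-\alpha}$, both delays are at most $C\omega(t_*)^2$ by (9).

Let $q=\lceil\alpha/2\rceil$, $k_0=4(q+1)^d$ and $s=\lfloor k/(4q+4)\rfloor\ge1$. Since $L\ge q+1$, the frequency grid contains at least $n/(2q+2)\ge s$ disjoint segments of the form $a+\{0,\dots,q\}e_1$. Let $x_0$ be the indicator of the starting points of $s$ such segments. Put $x=(I-T)^qx_0$, where $T$ is translation by $e_1$. Then $x$ has at most $k/4$ nonzero entries, $\|x\|_1=2^qs$ and $\|x\|_2^2\ge s$.

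Since $2q\ge\alpha$,
$$\|\Sigma x\|_2^2=\sum_j\gamma_j\,|1-e^{2\pi ij_1/L}|^{2q}\,|(\Psi x_0)_j|^2\le CL^{-\alpha}s.$$
Thus $\rho(16k)\asymp\rho(k/4)\asymp L^{-\alpha}$ and $\|x\|_1/\|\Sigma x\|_2\ge ct_*$. By (11),
$$D(k)\asymp D_{\rm BP}(k)\asymp\omega(t_*)^2. \tag{18}$$

**Step 2: The case $\alpha<d$.** Here $\tau(0)\le CL^{d-\alpha}$. Theorem 1, with $r=0$ in (3), gives the upper bound $Ck\Lambda$. The lower bound is (12).

**Step 3: The case $\alpha=d$.** Here $n\rho(16k)\asymp1$ and $\tau(k)\le C\Lambda$. Theorem 1, with $r=k$ in (3), gives the upper bound $Ck\Lambda^2$.

For the lower bound, apply Lemma 4 with $t^2=t_*^2=kn$, $u=k$ and $\beta=\epsilon/k$, where $\epsilon$ is a small constant. The sorted entries of $\ell$ have order $\min\{1,k/r\}$. Hence $N(k)\asymp k\Lambda$ and $\|\ell\|_2^2\le Ck$.

For an integer $l\ge2$ with conjugate exponent $l'$,
$$\sum_{r\ge1}\min\{1,k/r\}^{l'}\le\int_0^\infty\min\{1,k/r\}^{l'}\,dr=kl.$$
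Riesz–Thorin interpolation between the two estimates in (14) therefore gives, for $w=\ell$ and $w=\mu$,
$$\operatorname{avg}|K_w|^l\le\|w\|_{l'}^l\le C^l(kl)^{l-1}.$$
By Hölder's inequality, for every $l\ge1$,
$$\operatorname{avg}|\kappa|^l\le(C\epsilon l)^l,\qquad\operatorname{avg}|K_\ell||\kappa|^l\le(\epsilon/k)^lC^{l+1}\big(k(l+1)\big)^l\le C(C'\epsilon l)^l.$$

Expand the exponential in the definition of $H$ and use $l^l\le e^ll!$. For sufficiently small $\epsilon$, the resulting series converges and $H\le C$. Now (15) gives
$$\omega(t_*)^2\ge cN(k)^2/k\ge c'k\Lambda^2.$$

**Step 4: The case $\alpha>d$.** Put $R_0=(t_*^2/n)^{1/\alpha}$. Then $1\le R_0\le L$ and $R_0^d=k(n/k)^{1-d/\alpha}$. Counting the sensors within distance $R_0$ of the FC, we obtain from (17) that
$$\omega(t_*)^2\ge cN(R_0^\alpha)\ge c'R_0^d.$$

The upper bound of Theorem 1 loses a logarithmic factor here, so we treat each dyadic shell separately. Regard the sensor grid as $\mathbb Z_L^d$, and let $\mathcal Q_R=\{j:|j|\le R\}$. The sensors in $\mathcal Q_{R_0}$ contribute at most $CR_0^{d/2}$ to $\omega(t_*)$.

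Fix $R=2^lR_0$ with $l\ge1$, and consider the de la Vallée Poussin multiplier
$$\phi=|\mathcal Q_R|^{-1}\,\mathbf 1_{\mathcal Q_{2R}}*\mathbf 1_{\mathcal Q_R}.$$
It takes values in $[0,1]$, equals one on $\mathcal Q_R$, and vanishes outside $\mathcal Q_{3R}$. Write $\phi(j)=\sum_a\tilde\phi_ae^{2\pi ij\cdot a/L}$. Cauchy–Schwarz and Parseval's identity give
$$\|\tilde\phi\|_1\le(|\mathcal Q_{2R}|/|\mathcal Q_R|)^{1/2}\le3^{d/2}.$$

Suppose that $\|z\|_1\le t_*$ and $\|\Sigma z\|_2\le1$, and set $z'=\tilde\phi*z$. Then $(\Psi z')_j=\phi(j)(\Psi z)_j$. In particular, $\Sigma z'$ and $\Sigma z$ agree on the shell $\mathcal Q_R\setminus\mathcal Q_{R/2}$, and
$$\|z'\|_1\le C\sqrt n\,R_0^{\alpha/2},\qquad\|z'\|_2\le\|(\Psi z)_{\mathcal Q_{3R}}\|_2\le CR^{\alpha/2}.$$

The shell has total power at most $CR^{d-\alpha}$. Lemma 3 with $v^2=\alpha l\log2$ bounds its contribution to the width by
$$CR^{(d-\alpha)/2}R_0^{\alpha/2}\sqrt l=CR_0^{d/2}\,2^{-l(\alpha-d)/2}\sqrt l.$$
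Summing over $l$ gives $\omega(t_*)\le CR_0^{d/2}$. By (18), the proof is complete. ∎

### C. Proof of Theorem 3

We use two results on row sampling. Neither was needed for Theorems 1 and 2.

**Lemma 5** ([7, Theorems 1.4 and 1.6]). *Let $\Psi$ be flat and unitary, let $1\le s\le n$, and let $R$ be an integer with $Cs\log(2en/s)\log(2s)\le R\le n/2$. For a uniformly random set $\mathcal S$ of $R$ rows, with probability at least $1-Cn^{-2}$,*
$$\|(\Psi h)_{\mathcal S}\|_2^2\ge\frac R{2n}\|h\|_2^2\qquad\text{for all }h\in\mathcal C_s.$$

**Lemma 6** ([8, Theorem 3.1 and its proof]). *Let $\Psi$ be the Walsh–Hadamard matrix, and let $s$ be a power of two with $\min\{s,n/s\}\ge(\log_2n)^{12}$. Select rows independently with a common probability at most $cs\log s\log(n/s)/n$. With probability $1-o(1)$, there is a subspace of $\mathbb F_2^{\log_2n}$ with $s$ elements whose indicator is annihilated by all selected rows.*

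The constants in both lemmas are absolute.

**Step 1: Proof of (a).** If $C_1M\ge n$, then $\tau(C_1M)=0$, and the claim follows from Theorem 1 and $N\le n$.

Otherwise, let $R=\lfloor C_1M/2\rfloor$. For $1\le i\le\lfloor n/R\rfloor$, the sensors with ranks $(i-1)R+1,\dots,iR$ form a uniformly random set of size $R$. If $C_1$ is large enough, Lemma 5 applies with $s=16k$. By a union bound, its conclusion holds for all these sets with probability at least $1-C/n$. On that event,
$$n\rho(16k)\ge\frac R2\sum_{i=1}^{\lfloor n/R\rfloor}\gamma_{(iR)}\ge\frac12\tau(R)\ge\frac12\tau(C_1M).$$
Taking $r=C_1M$ in (3), we conclude that
$$N\!\left(\frac{k\Lambda}{n\rho(16k)}\right)\le N\!\left(\frac{2k\Lambda}{\tau(C_1M)}\right)\le(C_1+2)M. \tag{19}$$
Theorem 1 now proves (a).

**Step 2: A logarithmic gain in the width.** Assume (6). We claim that, with probability at least $1-4n^{-2}$,
$$\omega\big(\sqrt{nu/\Lambda}\big)^2\ge cN(u)\qquad\text{for all $u$ with }k\le N(u)\le(C_1+2)M. \tag{20}$$

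For $a\ne b$, the numbers $\bar\chi_{ja}\chi_{jb}$ have modulus one and sum to zero. Let $\mathcal I$ be the set of sensors whose ranks lie in a fixed interval of length $r$. By Hoeffding's inequality for sampling without replacement [15], the real and imaginary parts of $K_{\mathbf 1_{\mathcal I}}(a,b)$ each exceed $\sqrt{12r\log n}$ in modulus with probability at most $2n^{-6}$. Hence, with probability at least $1-4n^{-2}$,
$$|K_{\mathbf 1_{\mathcal I}}(a,b)|\le5\sqrt{|\mathcal I|\log n}$$
for all rank intervals and all $a\ne b$. We work on this event.

Fix $u$ as in (20) and write $N=N(u)$. Every superlevel set of the vectors $\ell$ and $\mu$ in Lemma 4 is a rank interval. Integrating over the levels in $[0,1]$ and using Jensen's inequality gives
$$|K_\ell(a,b)|,\ |K_\mu(a,b)|\le5\sqrt{N\log n}\qquad(a\ne b).$$

Choose $\beta=\Lambda/(10N)$. Since $N\ge k\ge(\log n)^{13}$ and $\Lambda\le\log n$, off the diagonal we have
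$$|\kappa|\le\frac\Lambda2\sqrt{\frac{\log n}N}\le1,\qquad|K_\ell||\kappa|^3\le\frac{\Lambda^3\log^2n}N\le1.$$
These pairs contribute at most $2e^2$ to $H$. On the diagonal, $K_\ell=N$ and $0\le\kappa\le\Lambda/10$. By (6), the diagonal contributes at most
$$\frac{2Ne^{\Lambda/2}}n\le C\sqrt{k/n}\,\log^2n\le C.$$

Thus $H\le C$. Finally, $\beta\|\ell\|_2^2\le\Lambda/10$, so (15) with $t^2=nu/\Lambda$ proves (20).

**Step 3: Proof of (b).** Put $u=k\Lambda/(n\rho(k/4))$. Since $\rho$ is nonincreasing, (19) gives $N(u)\le(C_1+2)M$. If $N(u)<k$, the claim follows from (12). Otherwise it follows from (10) and (20), because $\sqrt{nu/\Lambda}=2t_{k/4}$.

**Step 4: Proof of (c).** Let $s$ be the power of two in $(k/8,k/4]$, and let $\mathcal S$ consist of the $\lfloor c_1M\rfloor$ strongest sensors. Take an independent binomial variable $R'$ with parameters $n$ and $2c_1M/n$. The $R'$ strongest sensors form a Bernoulli sample, which contains $\mathcal S$ with probability $1-o(1)$.

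For small enough $c_1$, Lemma 6 therefore shows that, with probability $1-o(1)$, there is an $s$-sparse unit vector $x$ with
$$\|x\|_1=\sqrt s,\qquad(\Psi x)_{\mathcal S}=0.$$
Choose $x$ as a function of the set $\mathcal S$ alone. Conditionally on $\mathcal S$, each remaining sensor has mean power $\tau(c_1M)/(n-|\mathcal S|)\le2\tau(c_1M)/n$. By Markov's inequality, with conditional probability at least $1-\epsilon$,
$$\|\Sigma x\|_2^2\le\frac{2\tau(c_1M)}{\epsilon n}.$$

Put $u=k\Lambda/\tau(c_1M)$. Then $\|x\|_1^2/\|\Sigma x\|_2^2\ge\epsilon nu/(16\Lambda)$. By (11) and the scaling property of $\omega$, both delays are at least $c\,\epsilon\,\omega(\sqrt{nu/\Lambda})^2$. Also, $N(u)\le c_1M+k\Lambda\le(C_1+2)M$ by (3). The claim follows from (20) if $N(u)\ge k$, and from (12) otherwise. ∎
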